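# Optimal Oracle Complexity of Hölder-Smooth Minimax Optimization with Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of $\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x)+\langle y,Bx\rangle-g(y)$, where $f,g$ are convex and have Hölder (sub)gradients with exponents $\nu_x,\nu_y\in[0,1]$. Calls to $f'$, calls to $g'$ and products with $B,B^\top$ are counted separately. In the bounds of Nguyen and Gasnikov (2026), the smallest singular value of $B$ helps one variable only if the function of the other variable has a Lipschitz gradient. We show that it helps at every positive exponent. For example, let $B$ be invertible, let the saddle point be interior, and let $\nu_x=\nu_y=\nu<1$. Without strong convexity, our method reaches primal–dual gap $\varepsilon$ with $O(\varepsilon^{-2(1-\nu)/(1+3\nu)})$ gradients and $O(\varepsilon^{-(1-\nu)/(1+\nu)})$ products. The previous bounds were $O(\varepsilon^{-2/(1+3\nu)})$ and $O(\varepsilon^{-1})$. One formula covers unequal exponents and all combinations of strong convexity and rank assumptions. We prove matching lower bounds for all three oracles against arbitrary deterministic methods.

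## 1 Introduction

Linearly constrained minimization, decentralized optimization and many inverse problems lead to the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y)=f(x)+\langle y,Bx\rangle-g(y).\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are closed and convex, and $f,g$ are convex. The three terms can have very different evaluation costs. We therefore keep three counts: $N_f$ for $f'$, $N_g$ for $g'$, and $N_B$ for products with $B$ or $B^\top$.

For smooth functions, Borodich et al. (2025) found the optimal counts in all linearly convergent regimes. Nguyen and Gasnikov (2026), cited below as [NG], extended the upper bounds to Hölder gradients with exponents $\nu_x,\nu_y$ and constants $H_x,H_y$. Their main result for (1), Theorem 4.4 with Corollary 4.5, requires the two curvatures

$$\delta_x=\mu_x+\mathbf 1_{\{\nu_y=1\}}\frac{\mu_{xy}^2}{H_y},\qquad \delta_y=\mu_y+\mathbf 1_{\{\nu_x=1\}}\frac{\mu_{yx}^2}{H_x}\tag{2}$$

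to be positive. The numbers $\mu_x,\mu_y$ are strong convexity constants, and $\mu_{xy},\mu_{yx}$ are lower bounds on the singular values of $B$ and $B^\top$.

The indicators in (2) create a jump. For invertible $B$ and $\mu_x=\mu_y=0$, the bound on $N_B$ is logarithmic in $1/\varepsilon$ at $\nu_x=\nu_y=1$, but of order $1/\varepsilon$ at $\nu_x=\nu_y=0.99$. We remove this jump and identify the optimal rates.

### 1.1 Main Contributions

**Faster rates from the coupling.** We give a deterministic method that reaches primal–dual gap $\varepsilon$ with counts governed by

$$\Big(\frac{H_xR_x^{1+\nu_x}}{\varepsilon}\Big)^{\frac2{1+3\nu_x}},\qquad\Big(\frac{H_yR_y^{1+\nu_y}}{\varepsilon}\Big)^{\frac2{1+3\nu_y}},\qquad\frac{\|B\|R_xR_y}{\varepsilon}.$$

For small $\varepsilon$ and $D_x=\operatorname{diam}\mathcal X$,

$$R_x=\min\Big\{D_x,\ \sqrt{\varepsilon/\mu_x},\ \frac{2\,(H_y\varepsilon^{\nu_y})^{1/(1+\nu_y)}}{\mu_{xy}}\Big\},$$

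and $R_y$ is symmetric. The third entry requires $y^*$ to be an interior point of $\mathcal Y$. It is new for $\nu_y<1$ and gives the polynomial improvements in Table 1.

**Gap guarantees at no extra gradient cost.** When some curvature in (2) is positive, [NG] control a Lyapunov function. In the mixed regime with $\nu_y<1$, their conversion to the gap multiplies the non-Lipschitz gradient counts by powers of $1/\varepsilon$ [NG, Appendix J]. We bound the gap directly. Our analysis also uses regularity only on $\mathcal X$ and $\mathcal Y$.

**Matching lower bounds.** When the condition numbers exceed absolute constants, all three counts are optimal as $\varepsilon\to0$. This includes the dependence on the problem constants and the logarithmic factors. Lower bounds for heterogeneous exponents are listed as an open direction in [NG].

### 1.2 Related Work

**Bilinear saddle-point problems.** For smooth functions, a full-rank coupling can replace strong convexity (Du and Hu, 2019; Kovalev et al., 2022). Borodich et al. (2025) exploit this through a quadratic regularizer anchored at a gradient, and [NG] keep that regularizer for smooth components. Our method has no such term.

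**Complexity separation.** Sliding is due to Lan (2016) and was extended to variational inequalities by Lan and Ouyang (2021). Our inner method is a non-recursive form of the scheme of Borodich et al. (2025) and [NG], and its rate is theirs. Podlipnova et al. (2026) obtain separated bounds for nonlinear couplings. They allow Hölder terms but assume strong convexity in both variables.

**Restarts and growth conditions.** Restarts for Hölder-smooth minimization under growth conditions go back to Nemirovski and Nesterov (1985). For $\nu_y>0$, the conjugate of a globally Hölder-smooth $g$ is uniformly convex of degree $1+1/\nu_y$. Accordingly, our exponent for $N_f$ agrees with the one for minimization with a *known* regularizer of that degree (Diakonikolas and Guzmán, 2021; Doikov, 2022). In (1), this regularizer is available only through two further oracles. We obtain growth by moving the comparison point away from the saddle point. This idea underlies the error bounds of Fercoq (2022) and Applegate et al. (2023).

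**Lower bounds.** For gradients we adapt the smoothed maximum of Guzmán and Nemirovski (2015) and the quadratic chain of Nesterov (2004). For products we adapt the path construction of Scaman et al. (2017), which Salim et al. (2022) used for affine constraints. Our weighted version has an explicit saddle point, which lets us truncate it into every Hölder class. The reduction from arbitrary deterministic methods is the usual rotation argument (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021).

**Paper organization.** Section 2 fixes notation and Section 3 states the sliding estimate. Sections 4 and 5 give the upper and lower bounds. The algorithms and proofs are in the appendices.

## 2 Definitions and Notations

Norms are Euclidean, $\|z\|_P^2=\langle Pz,z\rangle$, and $\mathbb B(v,r)$ is a closed ball. We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The index $q$ ranges over $\{x,y\}$. We use $0^0=1$ and $a/0=\infty$ for $a>0$.

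**Definition 1.** A convex function $h:\mathbb R^d\to\mathbb R$ is *$(\nu,H)$-Hölder* on a convex set $\mathcal U$ if $\|h'(u)-h'(v)\|\le H\|u-v\|^\nu$ for all $u,v\in\mathcal U$ and all subgradients $h'(u),h'(v)$.

Integration along a segment gives

$$0\le h(u)-h(v)-\langle h'(v),u-v\rangle\le H\|u-v\|^{1+\nu},\qquad u,v\in\mathcal U.\tag{3}$$

Fix a saddle point $z^*$ and numbers $D_x,D_y\in(0,\infty)$. Put

$$\Delta_f(x)=F(x,y^*)-F(z^*),\quad \Delta_g(y)=F(z^*)-F(x^*,y),\quad \Delta(z)=\Delta_f(x)+\Delta_g(y).$$

These functions are nonnegative on the feasible sets. Expanding them shows that

$$F(x,y)-F(z^*)=\Delta_f(x)-\Delta_g(y)+\langle y-y^*,B(x-x^*)\rangle.\tag{4}$$

**Definition 2.** For $\hat z\in\mathcal Z$,

$$\operatorname{Gap}(\hat z)=\sup\{F(\hat x,y)-F(x,\hat y):\ z\in\mathcal Z,\ \|x-x^*\|\le D_x,\ \|y-y^*\|\le D_y\}.$$

If $D_x,D_y$ bound the diameters of $\mathcal X,\mathcal Y$, this is the ordinary primal–dual gap. In all cases $\operatorname{Gap}\ge\Delta$.

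As in [NG], the feasible sets are known and projections are not counted.

## 3 Sliding with a Certificate

Besides its output $\bar z$, our sliding method returns an auxiliary point $z^+$. This point will identify the direction in which $\bar z$ fails to be optimal.

**Theorem 3.1.** *Let $f$ be $(\nu_x,H_x)$-Hölder on $\mathcal X$, let $g$ be $(\nu_y,H_y)$-Hölder on $\mathcal Y$, and let $\|B\|\le L_{xy}$, where $H_x,H_y,L_{xy}>0$. Let $\mathcal Z^\circ\subseteq\mathcal Z$ be nonempty, closed and convex. Take $z_{\rm in}\in\mathcal Z$ and $R_x,R_y,\tau>0$. Set $|z|^2=\|x\|^2/R_x^2+\|y\|^2/R_y^2$ and*

$$n_f=\Big\lceil\Big(\frac{8H_xR_x^{1+\nu_x}}\tau\Big)^{\frac2{1+3\nu_x}}\Big\rceil,\quad n_g=\Big\lceil\Big(\frac{8H_yR_y^{1+\nu_y}}\tau\Big)^{\frac2{1+3\nu_y}}\Big\rceil,\quad n_B=\Big\lceil\frac{L_{xy}R_xR_y}\tau\Big\rceil.$$

*With $n_f$ calls to $f'$, $n_g$ calls to $g'$ and $4n_B$ products, Algorithm 1 computes $\bar z\in\mathcal Z^\circ$ and $z^+$ such that*

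$$F(\bar x,y)-F(x,\bar y)\le\tau\big(1+|z-z_{\rm in}|^2-|z-z^+|^2\big)\qquad\forall z\in\mathcal Z^\circ.\tag{5}$$

The proof is in Appendix B.

## 4 Bilinear Saddle-Point Problem

**Assumption 4.1.** The functions $f,g$ are finite and convex. On $\mathcal X$, $f$ is $\mu_x$-strongly convex and $(\nu_x,H_x)$-Hölder. On $\mathcal Y$, $g$ is $\mu_y$-strongly convex and $(\nu_y,H_y)$-Hölder. Here $\mu_q\ge0$, $\nu_q\in[0,1]$ and $H_q>0$.

**Assumption 4.2.** We have $\|B\|\le L_{xy}$, $\|Bx\|\ge\mu_{xy}\|x\|$ and $\|B^\top y\|\ge\mu_{yx}\|y\|$ for all $x,y$. The constants $\mu_{xy},\mu_{yx}\ge0$ are equal if both are positive, and $L_{xy}>\sigma:=\max\{\mu_{xy},\mu_{yx}\}$.

**Assumption 4.3.** There is a saddle point $z^*$, and the starting point $z^0\in\mathcal Z$ satisfies $\|x^0-x^*\|\le D_x$ and $\|y^0-y^*\|\le D_y$. A number $\bar\varepsilon>0$ is given such that, with $\varrho_q=(\bar\varepsilon/H_q)^{1/(1+\nu_q)}$:

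- (a) if $\mu_{xy}>0$, then $\mathbb B(y^*,2\varrho_y)\subseteq\mathcal Y$ and $\varrho_y\le D_y/8$;
- (b) if $\mu_{yx}>0$, then $\mathbb B(x^*,2\varrho_x)\subseteq\mathcal X$ and $\varrho_x\le D_x/8$;
- (c) if both are positive, then $\sigma\varrho_x\varrho_y\le\bar\varepsilon$.

Conditions (a)–(c) are empty under the always admissible choice $\mu_{xy}=\mu_{yx}=0$. If $z^*$ is interior and $\nu_x\nu_y<1$, they hold for every small $\bar\varepsilon$. If $\nu_x=\nu_y=1$, condition (c) reads $\sigma^2\le H_xH_y$ and can be arranged by increasing $H_x$. Condition (a) cannot simply be dropped: for $\mathcal Y=\{0\}$, problem (1) is the minimization of $f$, whatever $B$ is.

For an accuracy level $\omega>0$, let $r_q(\omega)=\min\{(\omega/H_q)^{1/(1+\nu_q)},\varrho_q\}$. Define

$$S_x(\omega)=\min\Big\{\sqrt{\frac\omega{\mu_x}},\frac{2\omega}{\mu_{xy}r_y(\omega)}\Big\},\qquad S_y(\omega)=\min\Big\{\sqrt{\frac\omega{\mu_y}},\frac{2\omega}{\mu_{yx}r_x(\omega)}\Big\},\tag{6}$$

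and $R_q(\omega)=\min\{D_q,S_q(\omega)\}$. The budgets at level $\omega$ are

$$\mathcal N_f(\omega)=\Big(\frac{H_xR_x(\omega)^{1+\nu_x}}\omega\Big)^{\frac2{1+3\nu_x}},\quad\mathcal N_g(\omega)=\Big(\frac{H_yR_y(\omega)^{1+\nu_y}}\omega\Big)^{\frac2{1+3\nu_y}},\quad\mathcal N_B(\omega)=\frac{L_{xy}R_x(\omega)R_y(\omega)}\omega.$$

We run the method on $\mathcal Z^\circ=\mathcal X^\circ\times\mathcal Y^\circ$. Here $\mathcal Y^\circ=\{y:\mathbb B(y,\varrho_y)\subseteq\mathcal Y\}$ if $\mu_{xy}>0$, and $\mathcal Y^\circ=\mathcal Y$ otherwise. The set $\mathcal X^\circ$ is defined symmetrically. For a ball, a box or a polyhedron, this gives a set of the same type.

The next theorem describes one stage. It is proved in Appendix C.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold. Let $z_{\rm in}\in\mathcal Z$ satisfy $\|x_{\rm in}-x^*\|\le2R_x(\omega)$ and $\|y_{\rm in}-y^*\|\le2R_y(\omega)$. Run Algorithm 1 with $R_q=R_q(\omega)$ and $\tau=\omega/150$.*

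1. *Its output satisfies $\|\bar x-x^*\|\le S_x(\omega)$, $\|\bar y-y^*\|\le S_y(\omega)$ and $\Delta(\bar z)\le\omega$.*
2. *Without gradient calls, Algorithm 2 turns this output into $\hat z\in\mathcal Z$ with $\operatorname{Gap}(\hat z)\le\omega$, $\|\hat x-x^*\|\le2S_x(\omega)$ and $\|\hat y-y^*\|\le2S_y(\omega)$.*

To restart the method, fix $\omega_0>0$ with

$$\|x^0-x^*\|\le S_x(\omega_0),\qquad\|y^0-y^*\|\le S_y(\omega_0).\tag{7}$$

Any positive $\omega_0\ge\max\{\mu_xD_x^2,\mu_yD_y^2,\mu_{xy}\varrho_yD_x,\mu_{yx}\varrho_xD_y\}$ qualifies. Our main upper bound and its corollary are proved in Appendix D.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 and (7) hold. For $\varepsilon>0$, let $K\ge0$ be the least integer with $2^{K+1}\varepsilon\ge\omega_0$. Algorithm 3 returns $\hat z\in\mathcal Z$ with*

$$\operatorname{Gap}(\hat z)\le\varepsilon,\qquad\|\hat x-x^*\|\le2S_x(\varepsilon),\qquad\|\hat y-y^*\|\le2S_y(\varepsilon).$$

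*For an absolute constant $C$ and simultaneously for $i\in\{f,g,B\}$, its sliding stages make at most*

$$C\sum_{k=0}^K\big(1+\mathcal N_i(2^k\varepsilon)\big)$$

*calls to oracle $i$. If $\sigma>0$, the final correction adds at most*

$$C\frac{L_{xy}}\sigma\log\Big(\frac{D_x}{R_x(\varepsilon)}+\frac{D_y}{R_y(\varepsilon)}\Big)$$

*products. If $\sigma=0$, it adds none.*

To read off the rates, put

$$\rho_x=\begin{cases}1/2,&\mu_x>0,\\ \nu_y/(1+\nu_y),&\mu_x=0<\mu_{xy},\\0,&\mu_x=\mu_{xy}=0,\end{cases}$$

define $\rho_y$ symmetrically, and set

$$\alpha_f=\frac{2\,[1-(1+\nu_x)\rho_x]}{1+3\nu_x},\qquad\alpha_g=\frac{2\,[1-(1+\nu_y)\rho_y]}{1+3\nu_y},\qquad\alpha_B=1-\rho_x-\rho_y.$$

**Corollary 4.6.** *Fix the problem parameters. For all sufficiently small $\varepsilon$, $\mathcal N_i(\varepsilon)$ is proportional to $\varepsilon^{-\alpha_i}$, and the total counts of Algorithm 3 satisfy*

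$$N_i\le C_\nu\begin{cases}\mathcal N_i(\varepsilon),&\alpha_i>0,\\(1+\mathcal N_i(\varepsilon))\log(1/\varepsilon),&\alpha_i=0,\end{cases}\qquad i\in\{f,g,B\},\tag{8}$$

*where $C_\nu$ depends only on $\nu_x,\nu_y$.*

| Regime | Source | $N_f$ | $N_g$ | $N_B$ |
|---|---|---|---|---|
| $\mu_x=\mu_y=0$, any $B$ | [NG] | $\frac2{1+3\nu_x}$ | $\frac2{1+3\nu_y}$ | $1$ |
| $\mu_x=\mu_y=\mu_{xy}=0<\mu_{yx}$ | here | $\frac2{1+3\nu_x}$ | $\frac{2(1-\nu_x\nu_y)}{(1+\nu_x)(1+3\nu_y)}$ | $\frac1{1+\nu_x}$ |
| $\mu_x=\mu_y=0<\mu_{xy}=\mu_{yx}$ | here | $\frac{2(1-\nu_x\nu_y)}{(1+\nu_y)(1+3\nu_x)}$ | $\frac{2(1-\nu_x\nu_y)}{(1+\nu_x)(1+3\nu_y)}$ | $\frac{1-\nu_x\nu_y}{(1+\nu_x)(1+\nu_y)}$ |
| $\mu_y=0<\mu_x$, any $B$ | [NG] | $\frac{1-\nu_x}{1+3\nu_x}$ | $\frac2{1+3\nu_y}$ | $\frac12$ |
| $\mu_y=0<\mu_x,\mu_{yx}$ | here | $\frac{1-\nu_x}{1+3\nu_x}$ | $\frac{2(1-\nu_x\nu_y)}{(1+\nu_x)(1+3\nu_y)}$ | $\frac{1-\nu_x}{2(1+\nu_x)}$ |

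*Table 1: Exponents of $1/\varepsilon$ for $\nu_x,\nu_y<1$. Our rows use Assumption 4.3. The fourth row concerns a Lyapunov function, and the others concern the gap.*

**The case $\mu_x=\mu_y=0$.** For invertible $B$ and $\nu_x=\nu_y=\frac12$, the exponents fall from $(\frac45,\frac45,1)$ to $(\frac25,\frac25,\frac13)$. All three tend to zero as $\nu_x,\nu_y\to1$, in agreement with linear convergence in the smooth case.

**Mixed cases.** Even with $\mu_{xy}=\mu_{yx}=0$, Corollary 4.6 gives the exponents of the fourth row for the gap itself. This needs no condition on the position of $z^*$.

**The case $\delta_x,\delta_y>0$.** Here the exponents are those of [NG, Corollary 4.5], and Section 5 shows that they are optimal. That corollary also allows range conditions and certain boundary saddle points. Appendix F recovers it in those cases too.

## 5 Lower Complexity Bounds

Fix parameters that obey the numerical conditions in Assumptions 4.1–4.3, and fix $\omega_0$. Consider all instances, in all dimensions, that satisfy these assumptions and (7).

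A deterministic method knows the parameters, $\mathcal Z$ and $z^0$. It may request $(f(x),f'(x))$, $(g(y),g'(y))$, $Bx$ or $B^\top y$ at arbitrary points. Call a triple of integers $(N_f,N_g,N_B)$ *$\varepsilon$-sufficient* if, on every instance, some fixed method stays within these budgets and returns $\hat z\in\mathcal Z$ with $\Delta(\hat z)\le\varepsilon$. Since $\Delta\le\operatorname{Gap}$, lower bounds for this criterion also apply to the gap.

We use the nondegeneracy conditions

$$\begin{gathered}\mu_qD_q^{1-\nu_q}\le H_q/2,\qquad L_{xy}\ge256\,\sigma,\\ H_qR_q(\omega)^{1+\nu_q}\ge2^{22}\omega,\qquad L_{xy}R_x(\omega)R_y(\omega)\ge2^{22}\omega,\end{gathered}\qquad q\in\{x,y\}.\tag{9}$$

Up to the factor 2, the first is necessary for a strongly convex Hölder function to exist on a set of diameter $D_q$. The others say that the condition numbers exceed absolute constants. Each condition in the second line holds automatically for small $\omega$ if the corresponding $\alpha_i$ is positive.

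**Theorem 5.1.** *There is an absolute constant $c\in(0,1/e)$ with the following property. Let $\omega\le\min\{\bar\varepsilon,\omega_0\}$ satisfy (9), and let $0<\varepsilon\le c\omega$. Then every $\varepsilon$-sufficient triple satisfies*

$$N_f\ge c\,\mathcal N_f(\omega),\qquad N_g\ge c\,\mathcal N_g(\omega),\qquad N_B\ge c\,\mathcal N_B(\omega)\log\frac\omega\varepsilon.$$

*If $\nu_x=1$, then also $N_f\ge c\,\mathcal N_f(\omega)\log(\omega/\varepsilon)$. The same holds for $g$ if $\nu_y=1$.*

Each bound holds however large the other two budgets are.

**Corollary 5.2.** *Suppose (9) holds for all small $\omega$. Then, for all sufficiently small $\varepsilon$, each of the three bounds (8) is optimal up to a factor depending only on $\nu_x,\nu_y$.*

Both statements are proved in Appendix E.

## 6 Conclusions

Two radii, $R_x(\varepsilon)$ and $R_y(\varepsilon)$, determine the complexity of (1). The domain, strong convexity and the coupling each bound these radii, and one method attains the three resulting optimal counts together. The method needs the problem constants, and the lower bounds concern deterministic methods. Adaptive schedules, stochastic oracles and randomized lower bounds are not treated here.

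## A The Algorithms

**Algorithm 1 (Sliding with a certificate).** Put $\eta_q=\tau/R_q^2$, $P=\operatorname{diag}(\eta_xI,\eta_yI)$ and $Qz=(B^\top y,-Bx)$. The method builds a piecewise constant path $z(t)$, $t\in[0,1)$, from left to right. Each oracle has its own partition of $[0,1)$ into cells. On each cell it supplies a quadratic model that depends only on the path before that cell.

1. *Model of $f$.* Let $A_k=(k/n_f)^2$ and $a_k=A_k-A_{k-1}$. Let $p_k$ and $\bar x_k$ be the averages of $x(t)$ over $[A_{k-1},A_k)$ and $[0,A_k)$, with $p_0=\bar x_0=x_{\rm in}$. For $t\in[A_{k-1},A_k)$, use
$$m_t^f(x)=\langle f'(w_k),x\rangle+\frac{\eta_x}{2a_k}\|x-p_{k-1}\|^2,\qquad w_k=\frac{A_{k-1}\bar x_{k-1}+a_kp_{k-1}}{A_k}.$$
2. *Model of $g$.* Define $m_t^g(y)$ in the same way from $g,n_g,\eta_y,y_{\rm in}$ and $y(t)$. Denote its cell averages by $p_k'$.
3. *Model of the coupling.* Let $c_0=z_{\rm in}$. For $t\in[(j-1)/n_B,j/n_B)$, use
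$$m_t^B(z)=\langle Qc_{j-1},z\rangle+\frac{n_B}2\|z-c_{j-1}\|_P^2.$$
With $\tilde z_j$ the average of $z(t)$ over this cell, set $c_j=\tilde z_j-n_B^{-1}P^{-1}Q(\tilde z_j-c_{j-1})$.
4. *Path.* Let $z(t)$ minimize $m_t^f(x)+m_t^g(y)+m_t^B(z)$ over $\mathcal Z^\circ$.
5. *Output.* Return $\bar z=\int_0^1z(t)\,dt$ and $z^+=\frac12\big[(p_{n_f},p'_{n_g})+c_{n_B}\big]$.

Step 4 is a weighted projection. It is recomputed only when a cell ends, so at most $n_f+n_g+n_B$ times.

**Algorithm 2 (Correction at level $\omega$).** Put $e=(e_x,e_y)=2P(z^+-z_{\rm in})$. For $\gamma\in(0,1]$, let $\pi_\gamma$ be the Chebyshev polynomial for $[\sigma^2,L_{xy}^2]$ of degree $k=\lceil\frac{L_{xy}}{2\sigma}\log\frac2\gamma\rceil$, normalized by $\pi_\gamma(0)=1$. On that interval the classical estimate gives

$$|\pi_\gamma|\le2\Big(\frac{L_{xy}-\sigma}{L_{xy}+\sigma}\Big)^k\le\gamma.$$

Let $\psi_\gamma$ be the polynomial $(1-\pi_\gamma(t))/t$.

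1. If $R_x=2\omega/(\mu_{xy}r_y)$, set $v=B\,\psi_{R_x/D_x}(B^\top B)\,e_x$. Otherwise set $v=0$.
2. If $R_y=2\omega/(\mu_{yx}r_x)$, set $u=-B^\top\psi_{R_y/D_y}(BB^\top)\,e_y$. Otherwise set $u=0$.
3. Return $\hat z=(\bar x+u,\bar y+v)$.

**Algorithm 3 (Restarts).** For $k=K,\dots,0$, put $\omega=2^k\varepsilon$ and run Algorithm 1 as in Theorem 4.4. Take $x_{\rm in}=x^0$ if $k=K$ or $R_x(\omega)=D_x$, and take the previous $\bar x$ otherwise. Choose $y_{\rm in}$ by the same rule. After the last stage, apply Algorithm 2.

## B Proof of Theorem 3.1

Fix $z\in\mathcal Z^\circ$. Let $I_f=\int_0^1\langle\nabla m_t^f(x(t)),x(t)-x\rangle\,dt$, and define $I_g,I_B$ analogously. Optimality in Step 4 gives $I_f+I_g+I_B\le0$. On a cell of its own partition, each integrand is a fixed convex quadratic function of $z(t)$. We can therefore apply Jensen's inequality cell by cell.

**Step 1: The function terms.** Write $n=n_f$, $\nu=\nu_x$ and $d_k=\|p_k-p_{k-1}\|$. Then

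$$\begin{aligned}I_f&\ge\sum_k\big[a_k\langle f'(w_k),p_k-x\rangle+\eta_x\langle p_k-p_{k-1},p_k-x\rangle\big]\\&=\sum_k\Big[a_k\langle f'(w_k),p_k-x\rangle+\frac{\eta_x}2d_k^2\Big]+\frac{\eta_x}2\big(\|p_n-x\|^2-\|x_{\rm in}-x\|^2\big).\end{aligned}$$

We have $w_k\in\mathcal X$, $A_k\bar x_k=A_{k-1}\bar x_{k-1}+a_kp_k$ and $\|\bar x_k-w_k\|=a_kd_k/A_k$. Use (3) with base point $w_k$, taking the upper bound at $\bar x_k$ and the lower bound at $\bar x_{k-1}$ and $x$. This gives

$$A_kf(\bar x_k)\le A_{k-1}f(\bar x_{k-1})+a_kf(x)+a_k\langle f'(w_k),p_k-x\rangle+E_k,$$

where $E_k=H_xa_k^{1-\nu}(a_k^2/A_k)^\nu d_k^{1+\nu}$.

Note that $a_k\le2/n$ and $a_k^2/A_k\le4/n^2$. With $t_k=\sqrt n\,d_k/R_x$, the choice of $n$ yields

$$E_k\le\frac{4H_xR_x^{1+\nu}}{n^{(1+3\nu)/2}}\cdot\frac{t_k^{1+\nu}}n\le\frac\tau{2n}(1+t_k^2)=\frac\tau{2n}+\frac{\eta_x}2d_k^2.$$

Summing over $k$, we obtain

$$I_f\ge f(\bar x)-f(x)-\frac\tau2+\frac{\eta_x}2\big(\|p_n-x\|^2-\|x_{\rm in}-x\|^2\big).$$

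The corresponding bound holds for $I_g$.

**Step 2: The coupling term.** Jensen's inequality and the definition of $c_j$ give

$$I_B\ge\sum_j\big\langle n_B^{-1}Qc_{j-1}+P(\tilde z_j-c_{j-1}),\tilde z_j-z\big\rangle=\sum_j\big\langle n_B^{-1}Q\tilde z_j+P(c_j-c_{j-1}),\tilde z_j-z\big\rangle.$$

Since $Q$ is skew-symmetric, the terms containing $Q$ sum to $\langle y,B\bar x\rangle-\langle\bar y,Bx\rangle$. For the other terms,

$$2\langle P(c_j-c_{j-1}),\tilde z_j-z\rangle=\|c_j-z\|_P^2-\|c_{j-1}-z\|_P^2+\|\tilde z_j-c_{j-1}\|_P^2-\|\tilde z_j-c_j\|_P^2.$$

The operator $P^{-1}Q$ has $P$-norm at most $L_{xy}/\sqrt{\eta_x\eta_y}\le n_B$. Hence $\|\tilde z_j-c_j\|_P\le\|\tilde z_j-c_{j-1}\|_P$, and

$$I_B\ge\langle y,B\bar x\rangle-\langle\bar y,Bx\rangle+\tfrac12\big(\|c_{n_B}-z\|_P^2-\|z_{\rm in}-z\|_P^2\big).$$

Add the three bounds. Convexity of $\|\cdot\|_P^2=\tau|\cdot|^2$ then gives (5). ∎

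## C Proof of Theorem 4.4

We omit the argument $\omega$. Every statement about one block has a symmetric version for the other.

**Lemma C.1.** *The set $\mathcal Z^\circ$ is closed and convex and contains $(z+z^*)/2$ for every $z\in\mathcal Z$. If $\mu_{xy}>0$, then $\mathbb B(y^*,r_y)\subseteq\mathcal Y^\circ$ and $r_y\le R_y$.*

*Proof.* Let $\mu_{xy}>0$. The set $\mathcal Y^\circ$ is an intersection of translates of $\mathcal Y$, so it is closed and convex. Assumption 4.3(a) gives $\mathbb B(y^*,\varrho_y)\subseteq\mathcal Y^\circ$. For $y\in\mathcal Y$ it also gives $\mathbb B(\frac{y+y^*}2,\varrho_y)=\frac12y+\frac12\mathbb B(y^*,2\varrho_y)\subseteq\mathcal Y$.

We compare $r_y$ with the three entries of $R_y$. First, $r_y\le\varrho_y\le D_y$. Second, $\mathcal Y$ contains two points at distance $r_y$. Strong convexity and the Hölder condition at these points give $\mu_yr_y^2\le H_yr_y^{1+\nu_y}\le\omega$. Third, $\frac1{1+\nu_x}+\frac1{1+\nu_y}\ge1$ implies $r_xr_y\le\varrho_x\varrho_y\,\omega/\bar\varepsilon$. Thus $\mu_{yx}r_xr_y\le\omega$ by Assumption 4.3(c). ∎

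**Step 1: Localization.** By hypothesis $|z_{\rm in}-z^*|^2\le8$. Inequality (5) at $z=z^*$ gives

$$\Delta(\bar z)+\tau|z^+-z^*|^2\le9\tau.\tag{10}$$

Since $x^*$ minimizes $\Delta_f$ on $\mathcal X$, we have $\Delta_f(\bar x)\ge\frac{\mu_x}2\|\bar x-x^*\|^2$. Hence $\mu_x\|\bar x-x^*\|^2\le18\tau\le\omega$.

Now let $\mu_{xy}>0$ and $\bar x\ne x^*$. Put

$$y=y^*+r_y\frac{B(\bar x-x^*)}{\|B(\bar x-x^*)\|},\qquad z=(x^*,y).$$

By Lemma C.1, $z\in\mathcal Z^\circ$ and $|z-z_{\rm in}|^2\le4+9$. The point $y^*$ is interior, so $Bx^*\in\partial g(y^*)$. Then (3) gives $\Delta_g(y)\le H_yr_y^{1+\nu_y}\le\omega$. By (4) and (5),

$$\mu_{xy}r_y\|\bar x-x^*\|-\omega\le F(\bar x,y)-F(x^*,\bar y)\le14\tau\le\omega.$$

Thus $\|\bar x-x^*\|\le S_x$, and part 1 follows.

**Step 2: The certificate.** The right-hand side of (5) is affine in $z$ with gradient $e$, and its value at $z^*$ is at most $9\tau$. Therefore

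$$F(\bar x,y)-F(x,\bar y)\le9\tau+\langle e,z-z^*\rangle\qquad\forall z\in\mathcal Z^\circ.\tag{11}$$

By (10), $\|x^+-x_{\rm in}\|\le5R_x$, so $\|e_x\|\le10\tau/R_x$.

**Step 3: The correction is small.** Suppose $R_x=2\omega/(\mu_{xy}r_y)$, and write $\pi=\pi_{R_x/D_x}$. Then $v=B(B^\top B)^{-1}(I-\pi(B^\top B))e_x$. Consequently,

$$\|e_x-B^\top v\|\le\frac{R_x}{D_x}\|e_x\|\le\frac{10\tau}{D_x},\qquad\|v\|\le\frac{2\|e_x\|}{\mu_{xy}}\le\frac{10\tau}\omega r_y\le r_y.\tag{12}$$

Since $\bar y\in\mathcal Y^\circ$, both points $\bar y\pm v$ lie in $\mathcal Y$. Also $\|\hat y-y^*\|\le S_y+r_y\le2S_y$. Applying (3) twice with base point $\bar y$ gives

$$\Delta_g(\bar y+v)+\Delta_g(\bar y-v)\le2\Delta_g(\bar y)+2H_y\|v\|^{1+\nu_y}.\tag{13}$$

The last term is at most $20\tau$ by (12), and $\Delta_g(\bar y-v)\ge0$. Hence $\Delta_g(\hat y)\le2\Delta_g(\bar y)+20\tau$, which also holds when $v=0$. Adding the symmetric estimate and using (10), we get $\Delta(\hat z)-\Delta(\bar z)\le49\tau$.

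**Step 4: The gap.** Let $\Phi(z)=F(\hat x,y)-F(x,\hat y)$ and $e'=(e_x-B^\top v,\ e_y+Bu)$. By (4),

$$\Phi(z)=F(\bar x,y)-F(x,\bar y)+\Delta(\hat z)-\Delta(\bar z)+\langle e'-e,z-z^*\rangle.$$

With (11), this gives $\Phi(z)\le58\tau+\langle e',z-z^*\rangle$ on $\mathcal Z^\circ$.

Take any $z$ admissible in Definition 2, and apply this bound at $(z+z^*)/2\in\mathcal Z^\circ$. The function $\Phi$ equals $-f(x)-g(y)$ plus an affine function, and $\Phi(z^*)\ge0$. Therefore

$$\Phi\Big(\frac{z+z^*}2\Big)\ge\frac12\Phi(z)+\frac{\mu_x}8\|x-x^*\|^2+\frac{\mu_y}8\|y-y^*\|^2.$$

It follows that

$$\Phi(z)\le116\tau+\Big[\langle e_x',x-x^*\rangle-\frac{\mu_x}4\|x-x^*\|^2\Big]+\Big[\langle e_y',y-y^*\rangle-\frac{\mu_y}4\|y-y^*\|^2\Big].$$

There are three cases for the first bracket.

- If $R_x=2\omega/(\mu_{xy}r_y)$, it is at most $10\tau$ by (12).
- Otherwise $v=0$. If $R_x=D_x$, it is at most $\|e_x\|D_x\le10\tau$.
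- If $v=0$ and $R_x=\sqrt{\omega/\mu_x}$, it is at most $\|e_x\|^2/\mu_x\le100\tau^2/\omega\le\tau$.

The second bracket is symmetric. Hence $\operatorname{Gap}(\hat z)\le136\tau\le\omega$. ∎

## D Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* Both $r_q(\omega)$ and $\omega/r_q(\omega)$ are nondecreasing. So $S_q$ and $R_q$ are nondecreasing, and they at most double when $\omega$ doubles.

We check the hypothesis of Theorem 4.4 at each stage. At the first stage, $\|x^0-x^*\|\le R_x(\omega_0)\le R_x(2\omega)\le2R_x(\omega)$. At a later stage with $R_x(\omega)=D_x$, the input $x^0$ qualifies by Assumption 4.3. At any other stage, the previous output satisfies $\|\bar x-x^*\|\le S_x(2\omega)\le2S_x(\omega)=2R_x(\omega)$. The same holds for $y$.

Theorem 4.4 at $\omega=\varepsilon$ gives the accuracy claims. The counts follow from Theorem 3.1 and the degrees of the polynomials in Algorithm 2. ∎

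*Proof of Corollary 4.6.* For $\omega\le\bar\varepsilon$, $R_q$ is a minimum of at most three power functions, whose largest exponent is $\rho_q$. Hence, on some interval $(0,\omega_1]$, $R_q(\omega)$ is proportional to $\omega^{\rho_q}$ and $\mathcal N_i(\omega)$ is proportional to $\omega^{-\alpha_i}$. Since $\rho_q\le\frac12$, all $\alpha_i\ge0$.

The stages with levels between $\omega_1$ and $\omega_0$ have a total cost bounded independently of $\varepsilon$.

If $\alpha_i>0$, the remaining terms $\mathcal N_i(2^k\varepsilon)$ sum to at most $\mathcal N_i(\varepsilon)/(1-2^{-\alpha_i})$. All other costs, including the correction, are $O(\log\frac1\varepsilon)=o(\mathcal N_i(\varepsilon))$.

If $\alpha_i=0$, these terms are equal, and there are $\log_2\frac1\varepsilon+O(1)$ of them. It remains to count the correction when $\alpha_B=0$. Whenever Algorithm 2 computes $v$, Lemma C.1 gives $\mathcal N_B(\varepsilon)=2L_{xy}R_y/(\sigma r_y)\ge L_{xy}/\sigma$, and the same holds for $u$. The logarithm in the correction cost is at most $\log\frac1\varepsilon$ for small $\varepsilon$. This proves (8). ∎

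## E Proofs of Theorem 5.1 and Corollary 5.2

### E.1 Normalization and the form of the instances

Let $\Lambda=2^{14}$. Measure $x$ in units of $R_x(\omega)/\Lambda$, $y$ in units of $R_y(\omega)/\Lambda$, and $F$ in units of $\omega/\Lambda$. This multiplies

- $H_q$ by $R_q^{1+\nu_q}/(\Lambda^{\nu_q}\omega)$,
- $\mu_q$ by $R_q^2/(\Lambda\omega)$ and $D_q$ by $\Lambda/R_q$,
- $L_{xy},\mu_{xy},\mu_{yx}$ by $R_xR_y/(\Lambda\omega)$.

We keep the same letters for the new constants and write $L=L_{xy}$. The target accuracy becomes $\varepsilon'=\Lambda\varepsilon/\omega$. We have $L=\mathcal N_B(\omega)/\Lambda$ and $H_x^{2/(1+3\nu_x)}\ge\mathcal N_f(\omega)/\Lambda$. By (6), (9) and $\omega\le\bar\varepsilon$,

$$\begin{gathered}\mu_q\le1\le D_q,\qquad\mu_qD_q^{1-\nu_q}\le H_q/2,\qquad H_q\ge256,\qquad L\ge256\max\{1,\sigma\},\\\mu_{xy}^{1+\nu_y}\le2^{-12}H_y,\qquad\mu_{yx}^{1+\nu_x}\le2^{-12}H_x.\end{gathered}\tag{14}$$

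For the second line, note that the new $\mu_{xy}$ is at most $2R_y/(\Lambda r_y)$, while the new $H_y$ equals $(R_y/r_y)^{1+\nu_y}/\Lambda^{\nu_y}$.

Let $\phi(v)=\frac12\|v\|^2$ for $\|v\|\le1$ and $\phi(v)=\|v\|-\frac12$ otherwise. Its gradient is the projection onto the unit ball. Hence, for every matrix $T$ and every $\nu\in[0,1]$, the function $\phi(T\,\cdot)$ is $(\nu,2\|T\|^{1+\nu})$-Hölder.

Fix an $\varepsilon$-sufficient triple and put $N=N_f+N_g+N_B+2$. Each variable consists of *core* coordinates, written $x^c$ or $y^c$, and $N$ *padding* coordinates. All our instances have $z^0=0$, $\mathcal X=\mathbb B(0,D_x/2)$, $\mathcal Y=\mathbb B(0,D_y/2)$, and

$$\begin{aligned}f(x)&=\tfrac{\mu_x}2\|x\|^2+(1-\mu_x)\phi(x)+h_x(x^c),\\g(y)&=\tfrac{\mu_y}2\|y\|^2+(1-\mu_y)\phi(y)+h_y(y^c),\end{aligned}\qquad B=B_0\oplus\sigma I_N.\tag{15}$$

**Lemma E.1.** *Suppose that $B$ satisfies Assumption 4.2 and that each $h_q$ is convex, differentiable and $(\nu_q,H_q/4)$-Hölder. Suppose also that $\nabla F(z^*)=0$ at a point with $\|x^*\|,\|y^*\|\le\frac14$. Then (15) belongs to the class of Section 5, and*

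$$\Delta(z)\ge\tfrac12\min\{\|z-z^*\|,\tfrac12\}^2.\tag{16}$$

*Proof.* The function $f$ is $\mu_x$-strongly convex. Its Hölder constant on $\mathcal X$ is at most $\mu_xD_x^{1-\nu_x}+2+H_x/4\le H_x$. In the original units, $\|x^*\|\le R_x(\omega)/4\le\min\{D_x/4,S_x(\omega_0)\}$. This gives (7) and the ball condition in Assumption 4.3(b). The same holds for $g$ and $y^*$.

On the unit ball, the first two terms of $f$ sum to $\frac12\|x\|^2$, and likewise for $g$. So the convex function $\Delta$ is 1-strongly convex on $\mathbb B(z^*,\frac12)$. Its global minimum is $\Delta(z^*)=0$, which gives (16). In particular, the saddle point is unique. ∎

For orthogonal $U,V$, the rotated instance $(f(U^\top\cdot),\,g(V^\top\cdot),\,VBU^\top)$ belongs to the same class. We express its queries and answers in the bases formed by the columns of $U$ and $V$. A core coordinate is *discovered* once it has been nonzero in some answer.

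**Lemma E.2.** *For every deterministic method that respects the budgets, there are $U,V$ such that each query, and the output, vanishes on all core coordinates not discovered before it.*

*Proof.* We assign the columns of $U$ and $V$ as the method runs. At each moment, columns are assigned exactly for the discovered core coordinates and for the padding coordinates used so far.

When a query arrives, take an unused padding index. In the space of the query, choose the column with that index orthonormal to the assigned columns, so that the query lies in the span of all assigned columns. In the other space, choose any new orthonormal column with that index.

The coordinates of the query are now independent of later choices, and they vanish at all unassigned positions. By (15), the function value and the coordinates of the answer are determined, and the answer vanishes on unused padding coordinates. Assign new orthonormal columns to the newly discovered core coordinates, and return the answer.

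Treat the two blocks of the output as two more queries, without answers. Then complete $U$ and $V$ arbitrarily. Every answer agrees with the completed instance, and at most $N$ padding indices are used. ∎

### E.2 A weighted chain

Fix integers $J,\ell,n\ge1$. The chain has $n$ segments of $\ell$ nodes. Its nodes $(s,i)$, with $0\le s<n$ and $1\le i\le\ell$, are ordered lexicographically. Let $m_1=m_\ell=\ell$ and let all other $m_i=1$. Put

$$M=\sum_im_i=3\ell-2,\qquad\lambda_i=JM+\sum_{j>i}m_j\quad(0\le i\le\ell).$$

Thus $\lambda_0=(J+1)M$, $\lambda_\ell=JM$ and $\lambda_{i-1}-\lambda_i=m_i$.

For a vector $z$ indexed by the nodes, write $w_{s,i}=z_{s,i}/\sqrt{m_i}$ and $w_{s,0}=w_{s,\ell+1}=0$. Let $a=1/(4\sqrt{\lambda_0})$. Define a skew-symmetric matrix $Q$, a matrix $T$ with one row for each square below, and a vector $b$ by

$$\begin{aligned}\sqrt{m_i}\,(Qz)_{s,i}&=\lambda_iw_{s,i+1}-\lambda_{i-1}w_{s,i-1},\\\|Tz\|^2&=J(J+1)M\sum_{s=0}^{n-2}(w_{s,\ell}-w_{s+1,1})^2+JM\,w_{n-1,\ell}^2,\\\langle b,z\rangle&=\lambda_0\,a\,w_{0,1}.\end{aligned}$$

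So $Q$ joins neighbors inside a segment, and $T$ joins consecutive segments. Let $\theta=J/(J+1)$, and define $z^*$ by $w^*_{s,i}=a\theta^s$ for $1\le i\le\ell$.

**Lemma E.3.**

1. *$z^*+T^\top Tz^*+Qz^*=b$ and $\|z^*\|^2+\|Tz^*\|^2=\frac1{16}$.*
2. *If $n\ge k+J+1$, the part of $z^*$ on the segments $s\ge k$ has norm at least $\frac14e^{-1-k/J}$.*
3. *$\|T\|\le5J$ and $\|Q\|\le12J\ell$.*
4. *Suppose that, in each segment, $z$ vanishes at all odd positions or at all positions with the parity of $\ell$. Then $\|Qz\|\ge\frac J2\|z\|$.*

*Proof.* (1) Multiply coordinate $(s,i)$ by $\sqrt{m_i}/(a\theta^s)$. The term $z^*$ contributes $m_i$. The term $Qz^*$ contributes $\lambda_i\mathbf 1_{\{i<\ell\}}-\lambda_{i-1}\mathbf 1_{\{i>1\}}$.

We have $J(J+1)M(1-\theta)=\lambda_\ell$ and $\lambda_\ell/\theta=\lambda_0$. So $T^\top Tz^*-b$ contributes $\lambda_\ell\mathbf 1_{\{i=\ell\}}-\lambda_0\mathbf 1_{\{i=1\}}$, including in the first and last segments. The total is $m_i+\lambda_i-\lambda_{i-1}=0$. Taking the inner product with $z^*$ gives the second identity, since $\langle b,z^*\rangle=\lambda_0a^2=\frac1{16}$.

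(2) The segments $k,\dots,k+J$ carry squared norm at least $(J+1)Ma^2\theta^{2(k+J)}=\theta^{2(k+J)}/16$. Now use $\theta\ge e^{-1/J}$.

(3) We have $\|Tz\|^2\le2J(J+1)\frac M\ell\sum_s(z_{s,1}^2+z_{s,\ell}^2)\le24J^2\|z\|^2$. Each row and column of $Q$ has at most two nonzero entries, each of size at most $\lambda_0\le6J\ell$.

(4) Since $Q$ is block diagonal, it suffices to treat one segment. In the first case, solve forward from $w_0=0$ using

$$w_{i+1}=\frac{\lambda_{i-1}}{\lambda_i}w_{i-1}+\frac{\sqrt{m_i}\,(Qz)_i}{\lambda_i},\qquad i<\ell\text{ odd}.$$

Any product of distinct ratios $\lambda_{i-1}/\lambda_i$ is at most $\lambda_0/\lambda_\ell\le2$. In the second case, solve backward from $w_{\ell+1}=0$, where the ratios are at most 1. In both cases,

$$\max_j|w_j|\le\frac2{JM}\sum_i\sqrt{m_i}\,|(Qz)_i|\le\frac{2\|Qz\|}{J\sqrt M}.$$

Finally, $\|z\|\le\sqrt M\max_j|w_j|$. ∎

### E.3 The bound on $N_B$

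By symmetry we may assume $\mu_{xy}=\sigma$. Let $J=\max\{1,\lceil2\sigma\rceil\}$. Let $\ell$ be the largest integer not exceeding $L/(12J)$ that is even if $\mu_{yx}>0$ and odd if $\mu_{yx}=0$. By (14), $L/(12J)\ge6$, so $J(\ell-1)\ge L/24$. Put $k=\lfloor N_B/(\ell-1)\rfloor+1$ and $n=k+J+1$.

**The instance.** The nodes are the core coordinates. Assign $(0,1)$ to $y$, and alternate between $y$ and $x$ inside each segment. Start each new segment on the side where the previous one ended.

The matrix $Q$ then joins only opposite sides, so $Qz=(B_0^\top y^c,-B_0x^c)$ for some $B_0$. Each row of $T$ involves only one side, so $\|Tz\|^2=\|T_xx^c\|^2+\|T_yy^c\|^2$. In (15), take

$$h_x(x^c)=\phi(T_xx^c)-\langle b_x,x^c\rangle,\qquad h_y(y^c)=\phi(T_yy^c)-\langle b_y,y^c\rangle.$$

**The instance is in the class.** We have $\|B_0\|\le12J\ell\le L$. Every segment has an endpoint on the $y$ side, so Lemma E.3(4) gives $\|B_0x^c\|\ge\sigma\|x^c\|$. If $\mu_{yx}>0$, then $\ell$ is even and every segment also has an endpoint on the $x$ side. In that case $\|B_0^\top y^c\|\ge\sigma\|y^c\|$ as well.

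The Hölder constant of $h_y$ is at most $2(5J)^{1+\nu_y}$. This is at most $50$ if $J=1$. If $J>1$, then $J\le4\sigma$ and it is at most $800\sigma^{1+\nu_y}$. Both values are at most $H_y/4$ by (14).

If $\mu_{yx}>0$, the same argument applies to $h_x$. If $\mu_{yx}=0$, then $\ell$ is odd, all endpoints lie on the $y$ side, and $h_x=0$.

By Lemma E.3(1), every occurrence of $\phi$ is in its quadratic region at $z^*$, extended by zeros on the padding. The identity in that lemma therefore says $\nabla F(z^*)=0$. So Lemma E.1 applies.

**Counting products.** Use the rotation of Lemma E.2. Each call advances the last discovered node by at most one position. A gradient call can advance it only to the first node of a segment. Reaching segment $s$ therefore takes at least $s(\ell-1)$ products, and the output vanishes on all segments $s\ge k$.

Since $k/J\le1+24N_B/L$, Lemma E.3(2) and (16) give

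$$\frac{\Lambda\varepsilon}\omega=\varepsilon'\ge\frac1{32}\exp\Big(-4-\frac{48N_B}L\Big).$$

Recall that $L=\mathcal N_B(\omega)/\Lambda$. For a small absolute constant $c$ and $\varepsilon\le c\omega$, this implies $N_B\ge c\,\mathcal N_B(\omega)\log(\omega/\varepsilon)$.

### E.4 The bounds on $N_f$ and $N_g$

By symmetry we treat $f$. Suppose a convex differentiable $h:\mathbb R^n\to\mathbb R$ has the following properties:

- (P1) $h$ is $(\nu_x,H_x/8)$-Hölder;
- (P2) $x^*+\nabla h(x^*)=0$ for some $x^*$ with $\|x^*\|\le\frac14$;
- (P3) if $x$ is supported on the first $k\ge0$ coordinates, then $\nabla h(x)$ is supported on the first $k+1$.

If $\mu_{xy}=0$, take $h_x=h$ and $y^*=0$, and give $y$ no core coordinates. If $\mu_{xy}=\sigma>0$, take

$$B_0=\sigma I_n,\qquad h_y(y^c)=\phi(\sigma y^c),\qquad h_x=\Big(1+\frac{\sigma^2}{1+\sigma^2}\Big)h,\qquad y^*=\frac{\sigma x^*}{1+\sigma^2}.$$

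In both cases, substitution gives $\nabla F(z^*)=0$, and (14) gives the other hypotheses of Lemma E.1. Under Lemma E.2, only a call to $f'$ can increase the largest discovered index, and only by one. Hence the output has $x_i=0$ for $N_f<i\le n$.

**Arbitrary $\nu=\nu_x$.** Let $n=\lfloor(H_x/8)^{2/(1+3\nu)}\rfloor$, $G=\sqrt n/6$ and $\gamma=G/n^2$. With $\Sigma$ the probability simplex in $\mathbb R^n$, define

$$h(x)=G\max_{p\in\Sigma}\Big\{\sum_ip_i(x_i-i\gamma)-\frac\gamma2\|p\|^2\Big\}.$$

Then $\nabla h(x)=G\,p(x)$, where $p(x)$ is the projection of $(x_i/\gamma-i)_i$ onto $\Sigma$. At two points at distance $d$, the gradients differ by at most $\min\{n^2d,\sqrt n\}\le n^{(1+3\nu)/2}d^\nu$. This is (P1).

The projection has the form $p_i=(x_i/\gamma-i-t)_+$ for some $t$. Suppose $x$ is supported on the first $k$ coordinates and $p_i>0$ for some $i\ge k+2$. Then $p_{k+1}\ge p_i+1>1$, which is impossible. This is (P3).

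For (P2), let

$$p_i^*=\frac1n+\frac{(n+1)/2-i}{n^2+1}\in\Big[\frac1{2n},\frac3{2n}\Big],\qquad x^*=-Gp^*.$$

Then $p^*\in\Sigma$, and $x_i^*/\gamma-i-p_i^*$ does not depend on $i$. Hence $p(x^*)=p^*$. Also $\|x^*\|\le3G/(2\sqrt n)=\frac14$.

Every coordinate satisfies $|x_i^*|\ge1/(12\sqrt n)$. If $N_f\le n/2$, the output is at squared distance at least $1/288$ from $z^*$, and (16) gives $\varepsilon'\ge1/576$. For small $c$ this contradicts $\varepsilon\le c\omega$. Hence $N_f>n/2\ge c\,\mathcal N_f(\omega)$.

**The case $\nu_x=1$.** Use the chain with $\ell=1$, $J=\lfloor\sqrt{H_x/200}\rfloor\ge1$ and $n=N_f+J+1$. Here $Q=0$. By Lemma E.3 and the tridiagonal form of $T^\top T$, the function $h(x)=\frac12\|Tx\|^2-\langle b,x\rangle$ satisfies (P1)–(P3).

Lemma E.3(2) with $k=N_f$, together with (16), gives $\varepsilon'\ge\frac1{32}\exp(-2-2N_f/J)$. Thus $N_f\ge c\,\mathcal N_f(\omega)\log(\omega/\varepsilon)$. This completes the proof of Theorem 5.1. ∎

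*Proof of Corollary 5.2.* If $\alpha_i>0$, apply Theorem 5.1 with $\omega=\varepsilon/c$. Since $\alpha_i\le2$, we have $\mathcal N_i(\omega)\ge c^2\mathcal N_i(\varepsilon)$ for small $\varepsilon$.

If $\alpha_i=0$, take $\omega=\sqrt\varepsilon$. Then $\mathcal N_i(\omega)=\mathcal N_i(\varepsilon)\ge1$ and $\log(\omega/\varepsilon)=\frac12\log\frac1\varepsilon$. The logarithmic lower bound applies because $\alpha_f=0$ forces $\nu_x=1$, and $\alpha_g=0$ forces $\nu_y=1$. ∎

## F Relation to the Hypotheses of Nguyen and Gasnikov

Corollary 4.5 of [NG] assumes $\delta_x,\delta_y>0$. It bounds a Lyapunov function $\Psi$ that lies between $W$ and $W+12\Delta$, where $W(z)=\delta_x\|x-x^*\|^2+\delta_y\|y-y^*\|^2$.

Set $\mu_{xy}=0$ if $\nu_y<1$, and $\mu_{yx}=0$ if $\nu_x<1$. Then $\omega\le\delta_qS_q(\omega)^2\le5\omega$ for $\omega\le\bar\varepsilon$. So part 1 of Theorem 4.4 gives $\Psi(\bar z)=O(\omega)$, with stage budgets of at most the order in [NG, Theorem 4.4]. Two situations allowed there need a short reduction.

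**Range conditions.** Suppose $\partial f\subseteq\operatorname{range}B^\top$ on $\mathcal X$ and $\mathcal X+\ker B=\mathcal X$. Then $F$ is invariant under shifts of $x$ along $\ker B$ [NG, Appendix G]. Gradients, products and projections all keep our iterates in $x^0+\operatorname{range}B^\top$. Our proofs apply on this affine subspace, with $\mu_{xy}$ bounding the smallest positive singular value. The $y$ block is symmetric.

**Boundary points with zero normal vector.** For $\nu_y=1$, [NG] assume that $\nabla g$ is $H_y$-Lipschitz on the whole space and that $\nabla g(y^*)=Bx^*$. The point $y^*$ may lie on the boundary. We may assume that $\mathcal Y$ is not a single point, so $\mu_y\le H_y$.

Replace $\mathcal Y$ by $\mathbb R^{d_y}$ and $g$ by $\tilde g=g+H_y\operatorname{dist}^2(\cdot,\mathcal Y)$. The gradient of $\tilde g$ is $3H_y$-Lipschitz, and $z^*$ remains a saddle point. Let $y'$ be the projection of $y$ onto $\mathcal Y$. Since $\Delta_g\ge0$ everywhere, (13) gives $\Delta_g(y')\le2\Delta_{\tilde g}(y)$. Hence

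$$\mu_y\|y-y^*\|^2\le2\mu_y\|y'-y^*\|^2+2H_y\|y-y'\|^2\le10\,\Delta_{\tilde g}(y).$$

Part 1 of Theorem 4.4 uses strong convexity only through such a growth inequality and through $\mu_yr_y^2\le\omega$. It therefore applies with the constants $\mu_y/5$ and $3H_y$. Treat $f$ in the same way if $\nu_x=1$.

We may now take $\bar\varepsilon=\omega_0=\Psi(z^0)$ and $D_x,D_y$ large. Condition (c) follows from the hypothesis $\delta_y\le H_y$ of [NG]. Run Algorithm 3 without the correction and project its output onto $\mathcal Z$. This gives $\Psi=O(\varepsilon)$ with the counts of [NG, Corollary 4.5].
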